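# Critical Delays and Eigenvalue Problems of Minimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical delays of an $n$-dimensional delay-differential equation (DDE) with $m\ge2$ delays can be parameterized with a matrix pencil of size $2n^2$, as shown by Jarlebring. We give a parameterization, valid outside a proper algebraic set of parameter values, with a pencil of size $2r_1r_2$. Here $r_1\le r_2$ are the two smallest ranks of the delay matrices. Our main result is a matching lower bound for generic DDEs, which covers every algebraic parameterization, whatever its free parameters. It holds for two delays (except when $n=r_1=r_2=2$), and for any number of delays if $r_1=1$ or if $r_1$ is large in terms of $m$. For the remaining ranks, the size is minimal up to a factor depending only on $m$. An example shows that some restriction on the ranks is necessary.

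## 1 Introduction

Models with several transport or feedback lags often lead to the DDE
$$\dot x(t)=A_0x(t)+\sum_{k=1}^mA_kx(t-h_k),\qquad A_k\in\mathbb R^{n\times n},\quad m\ge2. \tag{1}$$
Its eigenvalues are the solutions of $p(s,e^{-h_1s},\dots,e^{-h_ms})=0$, where
$$p(s,z_1,\dots,z_m)=\det\Big(sI-A_0-\sum_{k=1}^mA_kz_k\Big).$$
When the delays vary, stability can change only at *critical delays*, where some eigenvalue $i\omega$ lies on the imaginary axis. An eigenvalue at zero does not depend on the delays, so we take $\omega\ne0$.

Jarlebring [12, Theorem 2] parameterized the critical delays by $m-1$ of the phases $\varphi_k=h_k\omega$. Each choice of phases requires a quadratic eigenvalue problem of size $n^2$, that is, a pencil of size $2n^2$. The size of this pencil is the bottleneck of the method, and we ask how far it can be reduced.

Kronecker products of the same order appear in the methods of Chen, Gu and Nett [4], Louisell [17] and Ergenc, Olgac and Fazelinia [6]; see [13] for a common derivation. Later work exploits the structure of the large pencil [7], or replaces it by contour integration [8]. For special characteristic equations with two delays, Gu, Niculescu and Chen [10] and Lin and Wang [16] obtain closed formulas by using $\omega$ as the free parameter. We know of no earlier lower bound that covers all choices of parameters.

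Theorem 1 combines the parameter of [10,16] with the rank-one matrix equations of [12]. It gives a pencil of size $2r_1r_2\le 2n^2$ and avoids the coefficients of $p$. The number $2r_1r_2$ is a Bézout number, and this part is elementary. The main result is Theorem 2: for generic DDEs, under the conditions listed in the abstract, no algebraic change of parameters does better. For invertible delay matrices this proves, under those conditions, that the size $2n^2$ in [12] is minimal.

The lower bound is a statement about measures of irrationality [3]. For complete intersections in projective space, multiplicative bounds are due to Lazarsfeld [14] for curves, and asymptotically sharp ones to Chen, Church and Zhao [5] for general members in any dimension. They do not apply here, since our variety is cut out of a torus by a determinant and its mirror image. We borrow from that literature the use of traces of canonical forms [3], multiplier ideals [5] and rank two bundles [14]. For two delays we specialize a curve to a graph, following Baker [2]. The graph is a variant of the rook graphs studied by Speeter [18].

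## 2 Results

We begin with the rank-one case. The theorems are stated in Section 2.2, and the lower bounds are proved in Sections 2.3–2.5.

### 2.1 Motivation

Write $A_k=B_kC_k$ with $B_k,C_k^T\in\mathbb R^{n\times r_k}$, and order the delays so that $1\le r_1\le\dots\le r_m\le n$. Take $\omega,\varphi_3,\dots,\varphi_m$ as free parameters and put
$$W=i\omega I-A_0-\sum_{k\ge3}A_ke^{-i\varphi_k},\qquad G_{jk}=C_jW^{-1}B_k\quad(j,k=1,2).$$
With $G=(G_{jk})$, the characteristic equation becomes
$$\det\big(I-G\operatorname{diag}(z_1I,z_2I)\big)=0. \tag{2}$$
If $r_1=r_2=1$, a solution with $|z_2|=1$ exists exactly when
$$|1-z_1G_{11}|^2=|G_{22}-z_1\det G|^2. \tag{3}$$
On the unit circle this is a quadratic equation in $z_1$, whatever $n$ is. For higher ranks we replace the squared moduli by outer products.

### 2.2 Main results

For $P\in\mathbb C^{r_1\times r_2}$ and $Q\in\mathbb C^{r_2\times r_1}$, let $U=U(P,Q)$ solve the Stein equation
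$$U-G_{22}UG_{22}^*=G_{21}P+G_{22}QG_{21}^*. \tag{4}$$
Then
$$P=z\,(G_{11}P+G_{12}QG_{21}^*+G_{12}UG_{22}^*),\qquad zQ=QG_{11}^*+UG_{12}^* \tag{5}$$
is a generalized eigenvalue problem of size $2r_1r_2$ in $(P,Q)$. We call the parameters *regular* if $W$ is invertible, (4) is uniquely solvable and the pencil (5) is regular.

**Theorem 1.** *For every DDE (1), the parameters are regular outside a proper algebraic subset. For regular parameters with $\omega\neq0$, the corresponding critical delays are exactly the nonnegative tuples*
$$h_k=\frac{-\operatorname{Arg}z_k+2\pi q_k}{\omega}\quad(k=1,2),\qquad h_k=\frac{\varphi_k+2\pi q_k}{\omega}\quad(k\ge3),$$
*where $q_k\in\mathbb Z$, $|z_1|=|z_2|=1$, $z_1$ is an eigenvalue of (5) and $z_2$ solves (2).*

**Proof.** As $|\omega|\to\infty$ we have $G\to0$, and (5) tends to the regular problem $P=0$, $zQ=0$. Failure of regularity is an algebraic condition in $\omega,\cos\varphi_k,\sin\varphi_k$, so the first claim follows.

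The listed delays are critical by (2). Conversely, let $(W-z_1A_1-z_2A_2)v=0$ with $v\ne0$ and $|z_1|=|z_2|=1$. Put $y_k=C_kv$ and $u_k=z_ky_k$. Then $y=Gu$ and $u\ne0$. Set
$$P=u_1y_2^*,\qquad Q=u_2u_1^*,\qquad U=u_2u_2^*.$$
We have $u_2y_2^*=QG_{21}^*+UG_{22}^*$. Hence the identities $U=y_2y_2^*$, $P=z_1y_1y_2^*$ and $z_1Q=u_2y_1^*$ are (4) and (5).

If $u_1$ and $u_2$ are nonzero, then $Q\ne0$ and $z_1$ is an eigenvalue. The case $u_1=0$ contradicts the unique solvability of (4). If $u_2=0$, then $G_{21}u_1=0$ and $u_1=z_1G_{11}u_1$, so $(u_1w^*,0)$ is an eigenvector for any $w\ne0$. ∎

To compare all possible parameterizations, let $\mathbb T=(\mathbb C^*)^{m+1}$ and
$$\sigma(s,z_1,\dots,z_m)=(-s,1/z_1,\dots,1/z_m),\qquad p'=p\circ\sigma.$$
The *critical variety* is $X=\{p=p'=0\}\subset\mathbb T$. The critical delays come from its *real points*, those with $s\in i\mathbb R$ and all $|z_k|=1$.

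We call the DDE *generic* if the entries of $A_0,B_k,C_k$ are algebraically independent over $\mathbb Q$. This holds for almost all data. In this case $X$ is irreducible of dimension $m-1$ (Lemma 4).

A *parameterization of degree $d$* is an irreducible variety $Z$ with dominant rational maps $\pi:Z\dashrightarrow\mathbb C^{m-1}$, of degree $d$, and $\psi:Z\dashrightarrow X$. Let $\delta$ be the least such degree.

**Theorem 2.** *For a generic DDE, $2r_2\le\delta\le2r_1r_2$. Moreover,*
$$\delta=2r_1r_2$$
*in each of the following cases:*

*(a) $m=2$ and $(n,r_1,r_2)\ne(2,2,2)$;*

*(b) $r_1=1$, or $r_1\ge\rho(m)$, where $\rho(m)$ depends only on $m$.*

*In particular, $\delta\ge 2r_1r_2/\rho(m)$ for all ranks.*

By an *algebraic method* we mean one that solves a regular polynomial eigenvalue problem $\mathcal Q(t,\lambda)$ depending rationally on $m-1$ parameters $t$, and recovers $(s,z)$ as rational functions of $(t,\lambda)$. Trigonometric dependence is included through $t_k=e^{i\varphi_k}$. So is the use of eigenvectors of simple eigenvalues, which are rational in $(t,\lambda)$.

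**Corollary 3.** *Consider a generic DDE satisfying (a) or (b). If an algebraic method produces an $(m-1)$-dimensional manifold of real points of $X$, then its eigenvalue problem has at least $2r_1r_2$ finite eigenvalues for general $t$.*

**Proof.** The manifold is totally real, hence Zariski dense in $X$. So some component of $\{\det\mathcal Q=0\}$ is a parameterization. Its degree is at most the number of finite eigenvalues. ∎

### 2.3 The critical variety

From here to the end of Section 2.5 the DDE is generic. Put $N=m+1$, $r_0=n$ and $(x_0,\dots,x_m)=(s,z_1,\dots,z_m)$. Let
$$\Pi=\{e\in\mathbb R^N:\ 0\le e_k\le r_k,\ \ e_0+\dots+e_m\le n\}.$$
A prime denotes the image of an object under $\sigma$. Polytopes of this shape have only finitely many normal fans. We can therefore fix a smooth projective toric compactification $Y$ of $\mathbb T$, depending only on $m$, on which all of them and their primed versions define nef divisors. We use the following divisors:

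- $D$, with polytope $\Pi$;
- $L$, with sections $1,s,z_1,\dots,z_m$, and $L_0$, the same without $z_1$;
- $F_k$, with sections $1,x_k$, and the sums $F=\sum F_k$ and $\Theta=\sum r_kF_k$;
- $\Omega=K_Y+D+D'$, and a fixed very ample $H$, which defines degrees.

Write $E_1\preceq E_2$ if $E_2-E_1$ is linearly equivalent to an effective divisor supported outside $\mathbb T$. Inclusions of polytopes give such relations. Intersection numbers with nef divisors, on closures of subvarieties of $\mathbb T$, respect them. The box with sides $r_k/N$ lies in $\Pi$, and we have
$$r_1F\preceq\Theta\preceq ND,\quad F\preceq NL,\quad r_1L+(r_2-r_1)L_0\preceq D,\quad -2F\preceq K_Y. \tag{6}$$
The same relations hold with $D',L',L_0'$. Let $S=\{p=0\}$. Bars denote closures in $Y$.

**Lemma 4.** *The variety $X$ is irreducible of dimension $m-1$. Its closure represents $D\cdot D'$ and meets every torus orbit in codimension at least two. There are resolutions $\tilde X\to\bar X$ and $\tilde S\to\bar S$ whose canonical divisors are the pull-backs of $\Omega$ and $K_Y+D$. Both are isomorphisms at a general point of $X$. The corresponding statement holds for $S'$.*

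**Proof.** Let $C$ be the block column $(I;I;C_1;\dots;C_m)$, with blocks numbered $-1,0,\dots,m$. Put
$$B=(-A_0,I,-B_1,\dots,-B_m),\qquad \Lambda(x)=\operatorname{diag}(I,x_0I,\dots,x_mI),$$
so that $p=\det B\Lambda(x)C$. Left multiplication by an invertible matrix does not change kernels, so we may treat $B$ as a general matrix.

Up to constants, the nonzero maximal minors of $\Lambda(x)C$ are exactly the monomials with exponents in $\Pi$. Its column space therefore extends to a subbundle $\mathcal U$ of a trivial bundle on $Y$, with $\det\mathcal U^*=\mathcal O(D)$. Define $\mathcal U'$ from $\Lambda(\sigma x)C$, and put
$$\tilde S=\{(y,[u]):u\in\mathcal U_y,\ Bu=0\},$$
$$\tilde X=\{(y,[u],[u']):u\in\mathcal U_y,\ u'\in\mathcal U'_y,\ Bu=Bu'=0\}.$$

We claim that $u$ and $u'$ are independent on $\tilde X$. Let $u\in\mathcal U_y\cap\mathcal U_y'$ and write $y=\lim_{t\to0}(c_kt^{w_k})_k$. Give block $k$ the weight $w_k$, with $w_{-1}=0$. Then $\mathcal U_y$ is spanned by the lowest-weight parts of the vectors $\Lambda(c)Cv$, and these have weight at most $\min(0,w_0)$. For $\mathcal U'_y$ the weights $w_1,\dots,w_m$ change sign.

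If $w_0<0$, it follows that $u$ is supported in block $0$. Otherwise $u$ is the weight-zero part of both $\Lambda(c)Cv$ and $\Lambda(\sigma c)Cv$, with $v=u_{-1}$. Then
$$u=(v;0;\epsilon_1C_1v;\dots;\epsilon_mC_mv),\qquad \epsilon_k\in\{0,\pm1\}.$$
So $u$ lies in one of finitely many fixed $n$-dimensional spaces. A general $B$ is injective on each of them, which proves the claim.

For independent $u,u'$ the map $B\mapsto(Bu,Bu')$ is onto. By Bertini's theorem, $\tilde X$ is smooth of pure dimension $N-2$, and has dimension at most $\dim O-2$ over each orbit $O$. Adjunction in $\mathbb P(\mathcal U)\times_Y\mathbb P(\mathcal U')$ gives $K_{\tilde X}=\Omega$.

The variety $\tilde X$ maps onto the zero scheme of $(p,p')$ in $Y$, whose components have dimension at least $N-2$. The fibres are products of projective spaces. Hence both kernels are one-dimensional at the general point of each component, and there the map is an isomorphism of schemes. The zero scheme is connected, by the Koszul complex and the Kawamata–Viehweg vanishing of $H^1(-D)$, $H^1(-D')$ and $H^2(-D-D')$. Thus $\tilde X$ is connected, and so irreducible. The same argument with one equation treats $\tilde S$ and $\tilde S'$. ∎

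A *very general* point of $X$ is one outside a fixed countable union of proper subvarieties.

**Lemma 5.** *Let $R$ be an irreducible curve of geometric genus $g$ through a very general point of $X$. If $R\subset X$, then $2g-2\ge\Omega\cdot R$. If $R\subset S$ or $R\subset S'$, then*
$$2g-2\ge(1/N-2/r_1)\,\Theta\cdot R. \tag{7}$$

**Proof.** The curves on a smooth projective variety form countably many families. The general member of a covering family satisfies $2g-2\ge K\cdot R$, since its normal sheaf is generically generated by sections. So the curves violating this inequality lie in countably many proper subvarieties. Applied to $\tilde X$, this gives the first claim.

Since $X$ is a divisor in $S$, the only one of the corresponding subvarieties of $S$ that can contain a very general point of $X$ is $X$ itself. In either case $2g-2\ge(K_Y+D)\cdot R$, and (6) gives (7). The case of $S'$ is symmetric. ∎

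Call a finite nonempty set $\Gamma\subset\mathbb T$ *$E$-dependent* if there are weights $w_x\ne0$ with $\sum_{x\in\Gamma}w_xf(x)=0$ for all sections $f$ of $E$. We use repeatedly the following *removal rule*. If $E_1+E_2\preceq E$, then deleting from $\Gamma$ the zeros of a section of $E_1$ leaves a set that is empty or $E_2$-dependent.

Take a parameterization of degree $\delta$. The map $\psi$ is injective on a general fibre of $\pi$, since otherwise the image of $Z$ in $\mathbb C^{m-1}\times X$ would have smaller degree. So for very general $t$, the set $\Gamma_t=\psi(\pi^{-1}(t))$ consists of $\delta$ very general points. For a canonical form $\eta$ on $\tilde X$, the trace of $\psi^*\eta$ is a holomorphic form on $\mathbb P^{m-1}$, and hence zero (cf. [3]). That is,
$$\sum_{\zeta\in\pi^{-1}(t)}\frac{\psi^*\eta}{\pi^*dt}(\zeta)=0. \tag{8}$$
Thus $\Gamma_t$ is $\Omega$-dependent.

**Proof of $2r_2\le\delta\le2r_1r_2$.** The exponent of $s$ is interior to the polytope of $L+L'$. Hence $0\preceq K_Y+L+L'$, and
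$$(r_1-1)(L+L')+(r_2-r_1)(L_0+L_0')\preceq\Omega.$$
Fix $x\in\Gamma_t$. By Lemma 5 the $z_1$-line through $x$ is not in $X$, so it contains at most $r_1-1$ other points of $\Gamma_t$. A section of $L$ separates $x$ from any one of these. A section of any of the four divisors separates $x$ from a point off the line. We have $2r_2-2$ factors available. If $\delta<2r_2$, their product could vanish on all of $\Gamma_t$ except $x$, contradicting (8).

For fixed $s,z_3,\dots,z_m$, the equations $p=p'=0$ have bidegree $(r_1,r_2)$, so they have at most $2r_1r_2$ isolated solutions. Consider the diagonal DDE with
$$p=\prod_{i=1}^n\ell_i,\qquad \ell_i=s-a_i-b_iz_1-c_iz_2, \tag{9}$$
where $b_i=0$ for $i>r_1$, $c_i=0$ for $i>r_2$, and the other coefficients are general. For general $s$ its solutions are given by
$$(s-a_i-b_iz_1)(s+a_j+b_j/z_1)=-c_ic_j,\qquad i,j\le r_2.$$
These equations have $2r_1r_2$ simple roots in total. The roots are distinct: they vary with $c_ic_j$, and the two equations sharing this product have different left sides. This persists for a generic DDE. So the projection of $X$ to $(s,z_3,\dots,z_m)$ has degree $2r_1r_2$. ∎

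The last argument also shows that $z_2$ is a rational function of the other coordinates on $X$. So Theorem 1 is an algebraic method, and it attains the bound in Corollary 3.

### 2.4 Two delays

**Proof of Theorem 2(a).** Here $X$ is a smooth curve. Gonality cannot increase under a dominant map of curves, so it suffices to show that every nonconstant rational function $f$ on $X$ has degree at least $2r_1r_2$.

*Specialization.* Gonality is unchanged by extension of algebraically closed fields. We may therefore work over the completed field of Puiseux series, with generic data that reduce to (9). The surfaces $\ell_i=0$ and $\ell_j'=0$ cross normally in $\mathbb T$. This follows from Bertini's theorem, because $s\ne-s$ makes the evaluations of $\ell_i$ at $x$ and $\sigma x$ independent. The reduction of $X$ is thus the nodal curve
$$\bigcup_{i,j} E_{ij},\qquad E_{ij}=\{\ell_i=\ell_j'=0\}.$$

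We use the following standard facts [1]. The dual graph of the reduction embeds in the Berkovich analytification of $X$. The function $f$ maps it continuously to the Berkovich line, which is a tree. Each point $\xi$ has a local degree $d_\xi\ge1$, and the local degrees in a fibre sum to at most $\deg f$. At most $d_\xi$ tangent directions at $\xi$ map to any one direction. At a vertex, $d_\xi$ is at least the gonality of the corresponding component.

For $i\le r_2$, let *row $i$* be the dual graph of $\bigcup_jE_{ij}$. Define columns $j\le r_2$ likewise. The rows are disjoint, every row shares a vertex with every column, and $\sigma$ exchanges rows and columns. Put $k_i=r_1+r_2$ for $i\le r_1$, and $k_i=r_1$ for $r_1<i\le r_2$. Then $\sum k_i=2r_1r_2$.

*Claim: in row $i$ the gonalities sum to at least $k_i$, and every cut has at least $k_i$ edges.* Say that $j$ has type I if $j\le r_1$, type II if $r_1<j\le r_2$, and type III otherwise. The curve $\ell'_j=\ell'_k=0$ is empty or a line in the coordinates $(s,1/z_1,1/z_2)$. The function $\ell_i$ has one pole on it for each of its variables that is nonconstant there, and all its zeros lie in $\mathbb T$ by genericity. This gives the numbers $|E_{ij}\cap E_{ik}|$:

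| types of $j,k$ | I, I | I, II | II, II | I, III | II, III | III, III |
|---|---|---|---|---|---|---|
| $i$ of type I | 3 | 3 | 1 | 2 | 1 | 0 |
| $i$ of type II | 2 | 2 | 0 | 1 | 0 | 0 |

Let $i$ have type I. All the curves $E_{ij}$ are irreducible. For $j$ of type I the curve is
$$a_i+a_j+b_iz_1+b_j/z_1+c_iz_2+c_j/z_2=0,$$
which has genus one. So the gonalities sum to at least $2r_1+(r_2-r_1)=k_i$.

A cut that does not split the first $r_2$ vertices separates them from a vertex of type III, and so has at least $k_i$ edges. A cut that splits them separates at least $r_2-1$ pairs of them. At least $\min(r_1,r_2-1)$ of these pairs contain a vertex of type I. The cut thus has at least $r_2-1+2\min(r_1,r_2-1)$ edges. This is at least $k_i$ unless $r_1=r_2=2$. In that case $n\ge3$, and a vertex of type III adds two edges.

Let $i$ have type II. The row has $r_1$ vertices of type I, joined pairwise by two edges. Every other vertex is a $z_1$-line and is joined once to each of these. The claim follows, since $2(r_1-1)\ge r_1$ for $r_1\ge2$.

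*Counting a fibre.* Let $\tau_i$ and $\tau_j'$ be the convex hulls of the images of the vertices of row $i$ and column $j$. If the $\tau_i$ meet pairwise, they have a common point, by Helly's property for trees. If two are disjoint, every $\tau_j'$ contains the arc between them. By symmetry we may assume that some point $y$ lies in all $\tau_i$.

If all vertices of row $i$ map to $y$, their local degrees sum to at least $k_i$. Otherwise choose a branch $\beta$ of the tree at $y$ that contains the image of a vertex. Since $y\in\tau_i$, not all vertices map into $\beta$, so we get a cut with at least $k_i$ edges. Follow each of these edges, from its end over $\beta$, to its first point over $y$. This gives $k_i$ distinct tangent directions mapping to $\beta$. So again row $i$ contributes at least $k_i$ to the fibre over $y$. Summing over the rows gives $\deg f\ge2r_1r_2$. ∎

### 2.5 Any number of delays

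We show that a small fibre $\Gamma_t$ must lie on a surface, and that this surface is a *coset*, meaning a translate of a two-dimensional subtorus.

**Lemma 6.** *Every irreducible surface $T\subset\mathbb T$ satisfies $D\cdot D'\cdot T\ge2r_1r_2$. If $T$ is not a coset, then $D\cdot D'\cdot T\ge2\sqrt2\,r_1r_2$.*

**Proof.** We first show that $\kappa=L\cdot L'\cdot T\ge2$, with equality only for cosets. Suppose $\kappa\le2$. The Hodge index theorem gives $(L^2\cdot T)(L'^2\cdot T)\le\kappa^2$. So, after applying $\sigma$ if necessary, either $T$ is a plane, or $\kappa=2$ and $T$ is a quadric on a resolution of which $L\sim L'$.

For a plane, count poles on a general line. This shows that $\kappa$ is the number of distinct zero lines of the nonconstant $z_k$, plus one if $s$ is nonconstant. As $\dim T=2$, we get $\kappa=2$. Every nonconstant coordinate is then proportional to one of two functions, so $T$ is a coset.

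For a quadric, let $E,E'$ be the plane sections given by the section $1$ of $L,L'$. Each $E_k=E+\operatorname{div}z_k$ is a plane section contained in $E+E'$. The polar divisor of $s$ is contained in both $E$ and $E'$. Note that $T$ is a coset whenever all $z_k$ are proportional to powers of one function. There are three cases.

- If $E$ or $E'$ is a smooth conic, then $E_k\in\{E,E'\}$, and one function suffices.
- Suppose both consist of lines and the quadric is a cone. Then $E$ and all $E_k$ contain the vertex, so $E+\operatorname{div}s$ does not. Hence $s$ has polar divisor $E$, and $E=E'=R_1+R_2$. Thus $\operatorname{div}z_k\in\{0,\pm(R_1-R_2)\}$, and one function suffices.
- Suppose both consist of lines and the quadric is smooth. Write $E=R_1+R_2$ and $E'=R_1'+R_2'$ with $R_i'-R_i=\operatorname{div}u_i$. Each $z_k$ is proportional to $1$, $u_1$, $u_2$ or $u_1u_2$. Either some $u_i$ is constant, or $E$ and $E'$ share no line and $s$ is constant. Again $T$ is a coset.

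By (6) we may now replace $D$ by $r_1L+(r_2-r_1)L_0$, and likewise $D'$. If $T$ is a union of $z_1$-lines over a curve $R$, then $L_0\cdot L_0'\cdot T=0$ and
$$(L\cdot L_0'+L_0\cdot L')\cdot T=(L_0+L_0')\cdot R=\kappa.$$
So $D\cdot D'\cdot T\ge\kappa r_1r_2$. Otherwise, forgetting $z_1$ maps $T$ to a surface, and the first part gives $L_0\cdot L_0'\cdot T\ge2$. Since $L_0\preceq L$, we get $D\cdot D'\cdot T\ge2r_2^2+(\kappa-2)r_1^2$. Both bounds imply the lemma. ∎

We need two known results.

**(N)** Let $M$ be nef and big on a smooth projective variety $V$ of dimension $d$. Let $x$ be an isolated common zero of some sections of $M$. Then some section of $K_V+(d+1)M$ is nonzero at $x$ and vanishes at all their other common zeros.

Indeed, if the sections generate the ideal $\mathfrak a$, then the multiplier ideal $\mathcal J(\mathfrak a^d)$ has the same zero set by Skoda's theorem, and Nadel vanishing applies to it [15, Chapter 9].

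**(S)** If a finite set $\Gamma$ on a smooth projective surface is $(K+J)$-dependent, there is a rank two bundle $\mathcal E$ with $c_2(\mathcal E)=|\Gamma|$ and an exact sequence $0\to\mathcal O\to\mathcal E\to I_\Gamma(J)\to0$ [9,14].

**Lemma 7.** *Fix an integer $c\ge0$, and let $r_1$ be large in terms of $m$ and $c$. Let $\Gamma$ be an $(\Omega-cF)$-dependent set of fewer than $2r_1r_2$ very general points of $X$. Then there is an irreducible surface $T\subset\mathbb T$, of degree bounded in terms of $m$ alone, with*
$$|\Gamma\cap T|\ge0.9\,D\cdot D'\cdot T.$$

**Proof.** "Bounded" will mean bounded in terms of $m$ and $c$. Put $\varepsilon=1/(4N^2)$ and $M=\sum\lfloor\varepsilon r_k\rfloor F_k$. Let $\mathcal B\subset\mathbb T$ be the common zero set of the sections of $M$ that vanish on $\Gamma$.

*Step 1: every $x\in\Gamma$ lies on a component of $\mathcal B$ of dimension at least two.* Suppose that $x$ is isolated in $\mathcal B\cap S$. By (N), a section of $K_{\tilde S}+NM$ separates $x$ from the rest of $\Gamma$. The trace map sends it to a section of $K_Y+D+NM$ on $\bar S$. This extends to $Y$, because $H^1(K_Y+NM)=0$. Comparing boxes gives $NM+cF\preceq D'$, so the dependence of $\Gamma$ is contradicted. Hence $x$ lies on a curve $R\subset\mathcal B\cap S$.

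Suppose that $R$ is a component of $\mathcal B$. Embed $(\mathbb P^1)^N$ by $M$. A general hyperplane section $V$ meets $R$ in $d=M\cdot R$ points, which are isolated in $\mathcal B\cap V$. Apply (N) on $V$, and multiply by a general anticanonical section of $(\mathbb P^1)^N$. It follows that these points impose independent conditions on forms of degree $N+1$.

If they impose $\eta_j$ conditions in degree $j$, Castelnuovo's inequality [11] gives $g\le\sum_{j\ge1}(d-\eta_j)\le Nd$. So
$$2g-2<2N\varepsilon\,\Theta\cdot R=\Theta\cdot R/(2N).$$
This contradicts (7) for $r_1\ge4N$.

*Step 2: these components are surfaces, whose number and degrees are bounded in terms of $m$.* Put $\beta_k=\lfloor\varepsilon r_k\rfloor+1$. If three coordinates $x_i,x_j,x_k$ were algebraically independent on a component, then $|\Gamma|\ge\beta_i\beta_j\beta_k\ge\varepsilon^3r_1^2r_2$. This is false for large $r_1$, so $\dim\mathcal B=2$.

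Project the surface components to $(x_i,x_j,x_k)$. Let $f_{ijk}$ be the reduced equation of the union of the two-dimensional images, and let $d_i$ be its degree in $x_i$. Every section of $M$ in these three variables that vanishes on $\Gamma$ is divisible by $f_{ijk}$. Counting dimensions gives
$$2r_1r_2>|\Gamma|\ge\min(d_i,\beta_i)\,\beta_j\beta_k\ge\min(d_i,\beta_i)\,\varepsilon^2r_1r_2.$$
Hence $d_i<2/\varepsilon^2$ for large $r_1$. A surface component on which $x_i,x_j$ are independent is a component of $\{f_{ijk}=0\text{ for all }k\ne i,j\}$. Bézout's theorem completes the step.

*Step 3: passage to one surface.* Surfaces $T$ of bounded degree have resolutions $\mu:\tilde T\to\bar T$ in a bounded family. There are also a bounded integer $a$ and a curve $\Sigma_T\subset\bar T$ of bounded degree such that:

1. $\mu$ is an isomorphism off $\Sigma_T$, and $aH-K_{\tilde T}$ is equivalent to an effective divisor lying over $\Sigma_T$;
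2. there is a map $\mu_*\mathcal O(K_{\tilde T})\to\mathcal O_{\bar T}(aH)$ that is an isomorphism off $\Sigma_T$;
3. $H^1(Y,I_{\bar T}(aH+E))=0$ for every nef $E$.

For a single $T$ these hold for all large $a$. For the third, resolve $I_{\bar T}$ by sums of bundles $\mathcal O(-jH)$, and use that nef divisors on a toric variety have no higher cohomology. Spreading out and Noetherian induction make the choices uniform.

A subvariety of bounded degree is cut out in $\mathbb T$ by sections of a bounded multiple of $F$. So $\Gamma$ does not lie in the union of the curves $\Sigma_T$, for then $\mathcal B$ would too. Apply the removal rule with an equation of this union that does not vanish on all of $\Gamma$. Then remove surface components in the same way, one at a time, until the remaining set lies on a single one. We obtain an $(\Omega-c_1F)$-dependent set $\Gamma_1\subset\Gamma\cap(T\setminus\Sigma_T)$, with $c_1$ bounded.

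*Step 4: no curve in $T\cap X$ meets $\Gamma_1$.* Every point of $T$ lies on a curve of bounded genus in $T$. So $T$ is contained in neither $S$ nor $S'$, by (7). Suppose that a curve $R\subset T\cap X$ meets $\Gamma_1$. On $\tilde T$ it is a component of a divisor in $|D|$, so the Hodge index theorem gives $R^2\le(D\cdot R)^2/D^2\le D\cdot R$. By Lemma 5 and adjunction,
$$(D+D'-2F)\cdot R\le2g-2\le R^2+K_{\tilde T}\cdot R\le(D+aH)\cdot R.$$
For large $r_1$ this contradicts $r_1F\preceq ND'$.

*Step 5: counting $\Gamma_1$.* Let $D_b$ be defined like $D$, with $n$ and all $r_k$ lowered by $b$. Its polytope contains $(1-b/r_1)\Pi$, and
$$D_b+bL\preceq D\preceq D_b+bF.$$
Choose a bounded $b$ such that $J=D_b+D_b'$ satisfies $J+aH\preceq\Omega-c_1F$. By properties 2 and 3, $\Gamma_1$ is $(K_{\tilde T}+J)$-dependent. Let $\mathcal E$ be the bundle given by (S).

Put $e=(N+1)b$. Then $D_e+bF\preceq D_e+NbL\preceq D_b$, and hence
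$$D+D_e'\preceq J,\qquad D'+D_e\preceq J.$$
So $p'$ and $p$ define nonzero maps from $\mathcal O(D_e)$ and $\mathcal O(D_e')$ to $I_{\Gamma_1}(J)$. The divisors $D_e,D_e'$ are nef and big on $\tilde T$, so $H^1(-D_e)=H^1(-D_e')=0$. The two maps therefore lift to
$$\mathcal O(D_e)\oplus\mathcal O(D_e')\to\mathcal E.$$
This map has nonzero determinant. Otherwise it would factor through a line bundle $\mathcal N\subset\mathcal E$. The zero divisor of $\mathcal N\to\mathcal O(J)$ would then contain a curve in $T\cap X$ through a point of $\Gamma_1$, contrary to Step 4.

Let $\Phi$ be the divisorial zero locus of $\mathcal O(D_e)\to\mathcal E$, and write the divisor of the determinant as $\Phi+\Phi'$. Then $\Phi$ and $\Phi'$ are effective, and
$$\Phi+\Phi'\sim J-D_e-D_e'\preceq2NbF.$$
Both have bounded degree on $\tilde T$, so $|\Phi\cdot\Phi'|$ is bounded. The bundle $\mathcal E(-D_e-\Phi)$ has a section with isolated zeros, so its second Chern class is nonnegative. This means
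$$|\Gamma_1|=c_2(\mathcal E)\ge(D_e+\Phi)\cdot(D_e'+\Phi')\ge(1-e/r_1)^2\,D\cdot D'\cdot T+\Phi\cdot\Phi'.$$
By Lemma 6, the right side is at least $0.9\,D\cdot D'\cdot T$ for large $r_1$. ∎

**Proof of Theorem 2(b).** The case $r_1=1$ follows from $2r_2\le\delta\le 2r_1r_2$. Now choose $c=c(m)$ so that the surfaces in Lemma 7 are cut out by sections of $cF$, and let $r_1$ be large. By Lemmas 6 and 7,
$$\text{every $(\Omega-cF)$-dependent set of very general points has at least $1.8\,r_1r_2$ points.} \tag{10}$$

Suppose $\delta<2r_1r_2$, and apply Lemma 7 to $\Gamma_t$. The resulting surface has $D\cdot D'\cdot T<2.3\,r_1r_2$, so it is a coset by Lemma 6. Fewer than $0.2\,r_1r_2$ points of $\Gamma_t$ lie off $T$. The removal rule and (10) then give $\Gamma_t\subset T$.

There are only countably many subtori, so one subtorus $\mathbb T_0$ serves for general $t$. Let $\chi:\mathbb T\to\mathbb T/\mathbb T_0\cong(\mathbb C^*)^{m-1}$ be the quotient map. Then $\chi\circ\psi=\gamma\circ\pi$ for a rational map $\gamma$.

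By Lemma 4 and Kleiman's transversality theorem on each orbit, a general translate of $\bar T$ meets $\bar X$ transversally, and only in $\mathbb T$. Hence $\chi|_X$ has degree $D\cdot D'\cdot T\ge2r_1r_2$, and $\gamma$ is dominant. So $\Gamma_t$ is a proper subset of the very general fibre $\widehat\Gamma=X\cap\chi^{-1}(\gamma(t))$.

The trace identity for $\chi|_X$ is a relation on $\widehat\Gamma$. On $\Gamma_t$ its terms agree with those of (8), up to the Jacobian of $\gamma$ at $t$. Subtracting the two relations shows that $\widehat\Gamma\setminus\Gamma_t$ is $\Omega$-dependent. But this set has at most $0.1\,D\cdot D'\cdot T<0.23\,r_1r_2$ points, which contradicts (10). ∎

### 2.6 Notes on computation

For each regular choice of $\omega,\varphi_3,\dots,\varphi_m$, Theorem 1 is applied as follows.

1. Form $G$ and a Schur decomposition of $G_{22}$.
2. Assemble (5) by solving (4) for $2r_1r_2$ right-hand sides.
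3. Find the eigenvalues $z_1$ on the unit circle.
4. Solve (2) for $z_2$, keep the solutions on the unit circle, and evaluate the delays.

Only $|\omega|\le\sum_{k=0}^m\|A_k\|$ needs to be scanned. With dense solvers of cubic cost, one parameter value takes $O(n^3+r_1r_2^4+r_1^3r_2^3)$ operations, compared with $O(n^6)$ in [12].

## 3 Examples

**Example 8 (Pointwise feedback).** The largest example in [12] is a heat equation with three delayed point feedbacks, discretized with $n=35$. The pencil used there has size $2450$. A point feedback gives a delay matrix of rank one. So (5) has size $2$ on every mesh, and $z_1$ can be found from (3).

**Example 9 (Many delays).** Consider a generic DDE with all $r_k=n$ and $m\ge n\ge2$. Take as complex parameters the eigenvector $[v]\in\mathbb P^{n-1}$ and $z_{n+1},\dots,z_m$. The equation $(sI-A_0-\sum A_kz_k)v=0$ defines a line, on which $z_1,\dots,z_n$ are general affine functions of $s$. On this line $p'$ has $n+1$ poles of order $n$. Hence
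$$\delta\le n(n+1)<2n^2.$$
So the exception in Theorem 2(a) is necessary, and the threshold in (b) must satisfy $\rho(m)>m$.

## 4 Conclusions

For regular parameters, the critical delays can be computed from a pencil of size $2r_1r_2$ in place of $2n^2$. For generic DDEs, no algebraic method uses fewer eigenvalues in cases (a) and (b) of Theorem 2.

We have not computed $\rho(m)$, and the exact value of $\delta$ remains open for $m\ge3$ and $1<r_1<\rho(m)$. The lower bound concerns the degree of a parameterization. It does not limit the running time of iterative or structure-exploiting solvers.
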